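# Defensive Q-learning: learning a linear Q* from one trajectory in polynomial time, for every fixed discount factor and exploration rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a variant of Q-learning that works with any $M$ bounded basis functions in any discounted Markov decision process with bounded rewards and finitely many actions. The agent must try each action with probability at least $\varepsilon$ at every step. If the optimal Q-function is linear in the basis, the average prediction error along the trajectory tends to zero with probability 1. Otherwise, it is asymptotically at most a multiple of the best uniform approximation error. We need no Bellman completeness, ergodicity, resets or simulator.

For fixed $\varepsilon$ and discount factor $\gamma$, the numbers of samples and arithmetic operations are polynomial in $M$, the inverse accuracy and the logarithm of a bound on the parameter. The degree is of order $1+p_*$, where $p_*=\log(1/\varepsilon)/\log(1/\gamma)$. This dependence is unavoidable when the learning policy is given. For $\gamma^2\ge\varepsilon$, the minimax error after $T$ steps is of order $(M/T)^{1/p_*}$, up to logarithms. An inefficient version of the method attains this rate, and the efficient one comes within 2 of the exponent $p_*$.

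## I. INTRODUCTION

Temporal-difference learning evaluates the policy being followed with any linear architecture, and its error is proportional to the best approximation error [2]. Q-learning [3] has no such guarantee. It can diverge even when the optimal Q-function $Q^*$ lies in the span of the basis functions [4].

Melo and Ribeiro [1] set out to extend [2] to control. They located the difficulty in a mismatch of norms: the Bellman operator contracts the maximum norm, while orthogonal projection belongs to the 2-norm. They proposed to normalize the basis functions and to reach the maximum norm through $p$-norms and Hölder's inequality. Their convergence theorem is false as stated (Section V).

We show that the route through $p$-norms succeeds once the algorithm is changed. Exploration makes the Bellman operator a contraction in a $p$-norm with finite $p$. For even $p$, the orthogonality condition that suits this norm involves only polynomials in the basis functions *and in the prediction itself*. Such a condition can be enforced online by defensive forecasting [24]. We regress past temporal differences on these polynomials and predict a value at which the fitted temporal difference vanishes.

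To our knowledge, this is the first algorithm that learns a linear $Q^*$ from a single exploring trajectory in polynomial time, for every fixed discount factor and exploration rate, with no further condition on the dynamics or on the bounded basis functions.

Section II describes the framework, and Section III gives the algorithm and the results. Related work, an example and concluding remarks follow. The proofs are in the appendices.

## II. THE MARKOV DECISION PROCESS FRAMEWORK

Consider a Markov decision process (MDP) with Borel state-space $\mathcal X$, finite action set $\mathcal A$ and discount factor $0<\gamma<1$. Taking action $a_t$ in state $x_t$ produces a random reward $r_t$ and next state $x_{t+1}$. Their joint law, given the past, depends only on $z_t=(x_t,a_t)$. The optimal Q-function is the bounded fixed point of the Bellman operator
$$(\mathbf HQ)(z)=\mathbb E\big[r_t+\gamma\max_bQ(x_{t+1},b)\mid z_t=z\big],$$
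and $V^*(x)=\max_aQ^*(x,a)$.

We take rewards in $[0,1-\gamma]$, so that $0\le Q^*\le1$. Any bounded rewards can be put in this form by an affine change, at the cost of adding a constant basis function.

Let $\xi=(\xi_1,\dots,\xi_M)^\top$ be measurable basis functions and let $Q_\theta=\xi^\top\theta$. As in [1], we scale them so that
$$\sum_{i=1}^M|\xi_i(x,a)|\le1 .\tag{1}$$
The approximation error of $\theta$ is $\eta(\theta)=\|Q_\theta-Q^*\|_\infty$, and $\eta_*=\inf_\theta\eta(\theta)$. Norms without a subscript are Euclidean.

Let $\mathcal F_t$ contain everything that precedes the choice of $a_t$, including $x_t$. A learning policy is **$\varepsilon$-exploring** if
$$\mathbb P[a_t=a\mid\mathcal F_t]\ge\varepsilon\qquad\text{for all }t\text{ and }a.\tag{2}$$
It may depend on the whole history and on the agent's predictions. Uniform exploration qualifies with $\varepsilon=1/|\mathcal A|$, and so does a greedy policy mixed with a fixed amount of uniform exploration, for a smaller $\varepsilon$.

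Define
$$p_*=\frac{\log(1/\varepsilon)}{\log(1/\gamma)},\qquad \gamma_p=\gamma\varepsilon^{-1/p}=\gamma^{1-p_*/p},\qquad\kappa=1-\gamma_p .$$
Thus $\kappa>0$ exactly when $p>p_*$.

On reaching $x_t$, a learning algorithm predicts a value $q_t(a)$ for every action. We measure the error over all actions, taken or not:
$$\mathrm{err}_t=\max_a|q_t(a)-Q^*(x_t,a)|,\qquad \mathcal E_T=\Big(\frac1T\sum_{t<T}\mathrm{err}_t^{\,p}\Big)^{1/p}.$$

## III. MAIN RESULT

To motivate the algorithm, suppose for the moment that the learning policy is fixed, with stationary state-action law $\mu$, and that $Q^*=Q_{\theta^*}$. By (2), the maximum over actions of a nonnegative function is at most $1/\varepsilon$ times its mean under the policy. Hence $\mathbf H$ is a $\gamma_p$-contraction in $L^p(\mu)$.

Let $p>p_*$ be even, and suppose that a bounded function $Q$, linear or not, satisfies
$$\mathbb E_\mu\big[(Q-Q_\theta)^{p-1}(\mathbf HQ-Q)\big]=0\qquad\text{for all }\theta .\tag{3}$$
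Taking $\theta=\theta^*$ and applying Hölder's inequality gives $\|Q-Q^*\|_p^p\le\gamma_p\|Q-Q^*\|_p^p$. So $Q=Q^*$ almost everywhere.

Moreover, (3) amounts to finitely many equations. Let $\Phi(q,z)$ list the monomials of degree $p-1$ in $(q,\xi_1(z),\dots,\xi_M(z))$, each multiplied by the square root of its multinomial coefficient. Its dimension is
$$N=\binom{M+p-1}{p-1}\le(M+1)^{p-1}.$$
For $q\in[0,1]$ we have $\|\Phi(q,z)\|^2=(q^2+\|\xi(z)\|^2)^{p-1}\le2^{p-1}$. By the multinomial theorem, each $\theta$ has a vector $u_\theta\in\mathbb R^N$ with
$$(q-Q_\theta(z))^{p-1}=u_\theta^\top\Phi(q,z),\qquad\|u_\theta\|^2=(1+\|\theta\|^2)^{p-1}.\tag{4}$$
The following algorithm enforces an empirical version of (3).

**Defensive Q-learning.** Fix an even integer $p>p_*$ and a number $\lambda>0$. Write
$$\Phi_k=\Phi(q_k(a_k),z_k),\qquad\Delta_k=r_k+\gamma\max_bq_{k+1}(b)-q_k(a_k),$$
and let $I_t$ be the set of nonnegative integers among $t-2,t-4,\dots$. On reaching $x_t$, do the following.

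1. Regress the temporal differences on the monomials:
$$\Lambda_t=\lambda I+\sum_{k\in I_t}\Phi_k\Phi_k^\top,\qquad s_t=\sum_{k\in I_t}\Phi_k\Delta_k,\qquad w_t=\Lambda_t^{-1}s_t .$$
2. For each action $a$, form the polynomial $S(q)=w_t^\top\Phi(q,(x_t,a))$. If $S(0)\le0$, put $q_t(a)=0$. Otherwise, if $S(1)\ge0$, put $q_t(a)=1$. In the remaining case $S$ changes sign, and we find by bisection a point $q_t(a)\in[0,1]$ where $|S|\le(t+2)^{-2}$.

In all three cases,
$$S(q_t(a))\,(y-q_t(a))\le(t+2)^{-2}\qquad\text{for every }y\in[0,1].\tag{5}$$
Even and odd times have separate regressions because $\Delta_{t-1}$ is known only after $q_t$ has been chosen.

The algorithm stores $O(N^2+|\mathcal A|)$ numbers. With rank-one updates of the inverses, a step takes $O(|\mathcal A|N^2)$ arithmetic operations, up to a logarithmic factor in $t$ and $1/\lambda$. The bisection fits within this cost because $|S'|\le p2^pt/\lambda$ on $[0,1]$.

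We now state our main result.

**Theorem 3.1.** *Consider any MDP as in Section II, any basis functions satisfying (1), and any $\varepsilon$-exploring learning policy. Run defensive Q-learning with an even $p>p_*$. For $\theta\in\mathbb R^M$ and $0<\beta\le1$, put*
$$K_T=N\log\Big(1+\frac{2^{p-1}T}{N\lambda}\Big)+\lambda(1+\|\theta\|^2)^{p-1}+\log\frac2\beta+2,$$
$$\mathcal B_T(\theta,\beta)=\varepsilon^{-1/p}\left[\frac{6\,\eta(\theta)}{\kappa}+9\Big(\frac{K_T}{\kappa^2T}\Big)^{1/p}\right].$$

1) **Finite-time error.** *For each $\theta$ and $\beta$, with probability at least $1-\beta$,*
$$\mathcal E_T\le\mathcal B_T(\theta,\beta)\qquad\text{for all }T\ge1 .$$

2) **Convergence.** *With probability 1, $\limsup_T\mathcal E_T\le6\varepsilon^{-1/p}\eta_*/\kappa$. In particular, $\mathcal E_T\to0$ if $Q^*$ is in the span of the basis functions.*

3) **Limit of the linear estimate.** *Let*
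$$\theta_T=\Big(I+\sum_{t<T}\xi(z_t)\xi(z_t)^\top\Big)^{-1}\sum_{t<T}\xi(z_t)\,q_t(a_t).$$
*Suppose in addition that, for some probability measure $\mu$, the matrix $\Sigma=\mathbb E_\mu[\xi\xi^\top]$ is nonsingular and $T^{-1}\sum_{t<T}\xi(z_t)\xi(z_t)^\top\to\Sigma$ with probability 1. Then, with probability 1,*
$$\limsup_T\|Q_{\theta_T}-Q^*\|_{L^2(\mu)}\le8\varepsilon^{-1/p}\eta_*/\kappa .$$
*If $Q^*=Q_{\theta^*}$, then $\theta_T\to\theta^*$ with probability 1.*

4) **Control.** *Let $\tau$ be an independent uniform time in $\{0,\dots,T-1\}$. Suppose that from time $\tau$ on the agent keeps running the algorithm but always takes an action maximizing $q_t$. Then, for every $\theta$,*
$$\mathbb E\Big[V^*(x_\tau)-\sum_{k\ge0}\gamma^kr_{\tau+k}\Big]\le\frac2\kappa\,\mathcal B_T(\theta,1/T)+\frac{3}{\kappa^2T^{1/p}} .$$

*Proof:* See Appendix I.

To see that the cost is polynomial, suppose that $\|\theta\|\le B$ and take $\lambda=(1+B^2)^{1-p}$. Then $K_T$ depends only logarithmically on $B$, $T$ and $1/\beta$. Up to these logarithms, the second term of $\mathcal B_T$ falls below $\rho$ after
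$$\frac{pN}{\varepsilon\kappa^2}\Big(\frac9\rho\Big)^p\tag{6}$$
steps. This number involves no mixing time, eigenvalue of $\Sigma$ or action gap.

The choice of $p$ trades speed against approximation. The smallest admissible value satisfies $p\le p_*+2$. If instead $p\ge2p_*$, then $\kappa\ge(1-\gamma)/2$, and the limit in Statement 2 is at most $12\eta_*/(\sqrt\gamma\,(1-\gamma))$.

The additional hypothesis in Statement 3 is the law of large numbers for the visited features. It holds for a fixed policy with a positive Harris recurrent chain and basis functions that are linearly independent in $L^2(\mu)$. This is the fixed-policy setting considered in [1].

It is suggested in [1] that function approximation leaves the rate of Q-learning essentially unchanged. The next theorem determines the rate that can be guaranteed uniformly over MDPs and basis functions.

**Theorem 3.2.** *Let $\varepsilon\le1/2$, $\gamma^2\ge\varepsilon$ and $T\ge M\ge3$. An instance consists of an MDP as in Section II, an $\varepsilon$-exploring learning policy, and $M$ basis functions satisfying (1), such that $Q^*=Q_\theta$ with $\|\theta\|_\infty\le2$. Put $R_T=T^{-1}\sum_{t<T}\mathbb E[\mathrm{err}_t]$.*

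1) **Upper bound.** *There is an algorithm, which is given $T$ and is not computationally efficient, such that on every instance*
$$R_T\le C_\gamma\Big(\frac{M\log^3T}{T}\Big)^{1/p_*},$$
*where $C_\gamma$ depends only on $\gamma$.*

2) **Lower bound.** *For every algorithm there is an instance with two actions, a fixed learning policy and a finite, geometrically ergodic chain, on which*
$$R_T\ge\frac{(1-\gamma)^2}{16}\Big(\frac{M-2}{2T}\Big)^{1/p_*}.$$

*Proof:* See Appendix II.

Accuracy $\rho$ thus requires of order $M\rho^{-p_*}$ samples in the worst case. With the smallest admissible $p$, the exponent of $1/\rho$ in (6) exceeds the optimal one by at most 2.

## IV. RELATED WORK

For unmodified linear Q-learning, Melo, Meyn and Ribeiro [5] give a convergence condition that compares the feature covariances of the learning and greedy policies. It holds for all linearly independent basis functions when $\gamma^2<\varepsilon$, that is, when $p_*<2$. With two actions this requires $\gamma<0.71$. Other criteria use diagonal dominance [6] or joint spectral radii [7], and depend on the dynamics. Suitable softmax policies keep the iterates bounded [8], [9], but the projected Bellman equation can still have spurious solutions when $Q^*$ is in the span [10].

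Convergent modifications include soft-state aggregation [11], interpolation [12], gradient corrections [13], and two time-scales or target networks [14], [15]. These either restrict the architecture or have guarantees that do not imply recovery of $Q^*$ from the sole assumption that it is in the span.

The closest result is that of Xie and Jiang [16], who learn $Q^*$ from batch data assuming only that it belongs to a given class. They test the Bellman residual of a candidate against functions of both that candidate and a competitor, and (3) owes this idea to them. Their sample bound is polynomial in the horizon. In exchange, all transition probabilities must be bounded by a multiple of the data distribution. Their method also compares all pairs of candidates, which takes time exponential in $M$ for a linear class.

At a fixed horizon, sparse sampling [18] is efficient but needs a simulator. Randomly generated trajectories suffice statistically [19], but leave a search over policies. In finite-horizon problems one can regress backwards from the last stage, whereas a discounted problem has no last stage. The lower bounds for linear $Q^*$ in [20]–[22] let the horizon or the number of actions grow, so they are compatible with Theorem 3.1.

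Several of our tools are known.

- Choosing a prediction as a root, so that a potential cannot grow to first order, is the defensive forecasting of Vovk, Takemura and Shafer [24].
- The log-determinant potential is standard in online regression [25].
- Orthogonality to functions of the prediction and of a competitor appears in low-degree multicalibration and outcome indistinguishability [26], [27].
- Munos [17] analyzes approximate value iteration in $L^p$, and Schapire and Warmuth [28] analyze temporal differences along arbitrary trajectories.
- Tensor powers of features are used for planning in TensorPlan [21].
- Our lower bound adapts the chain construction used for passive tabular data in [23].

Our contribution is to combine a defensive forecast of the Bellman target with the $L^p$ contraction supplied by exploration.

## V. AN ILLUSTRATIVE EXAMPLE

Take one state, two actions chosen uniformly, zero rewards and $\gamma=0.9$. Use one basis function, equal to $1/2$ at the first action and $1$ at the second. All hypotheses of [1, Theorem 3.1] hold, and $Q^*=0$ is in the span.

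For $\theta_t>0$, the ordinary Q-learning update is $\theta_{t+1}=(1+\alpha_tY_t)\theta_t$. Here the $Y_t$ are independent and equal $0.2$ or $-0.1$ with equal probabilities. Let $\theta_0>0$, $0<\alpha_t\le1$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then $\log\theta_T-0.05\sum_{t<T}\alpha_t$ converges with probability 1, so $\theta_T\to\infty$.

The gap in [1] is in the proof of its Proposition 1.1. Hölder's inequality and a Lipschitz bound are applied there to a subtracted term, for which a lower bound would be needed.

The same example shows the effect of the higher power in (3):
$$\mathbb E\big[Q_\theta^{\,p-1}(\mathbf HQ_\theta-Q_\theta)\big]=\tfrac12\big(0.4\cdot2^{1-p}-0.1\big)\theta^p\qquad(\theta>0).$$
For $p=2$ this is positive, so the temporal difference reinforces the error. Here $p_*\approx6.58$, and for $p=8$ the sign is negative. The higher power concentrates the test on the action with the largest error, where discounting makes the temporal difference point towards $Q^*$. Theorem 3.1 applies with $N=8$ and gives $\theta_T\to0$ with probability 1.

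## VI. CONCLUDING REMARKS

The guarantee that [2] gives for policy evaluation has a counterpart in control, valid for all bounded basis functions and every discount factor under $\varepsilon$-exploration. We close with three remarks on its scope.

First, the predictions are nonlinear functions of the features, and their convergence is in a time-averaged sense. We do not claim that $w_t$ converges. A convergent linear estimate is provided by Statement 3 of Theorem 3.1.

Second, $p_*$ is about $\log(1/\varepsilon)/(1-\gamma)$, so the algorithm is impractical for long horizons. Theorem 3.2 shows that this exponent is inherent in learning from a given exploring policy. It says nothing about agents that design their own exploration, or about the asymptotic rate in one fixed MDP.

Third, the factor $N$ can be exchanged for a dependence on $\|\theta\|$. With $\lambda=\sqrt T$, the inequality $\log(1+x)\le x$ turns the second term of $\mathcal B_T$ into a bound of order $T^{-1/(2p)}$ that does not involve $M$. The regression can then be done with the kernel $(qq'+\xi(z)^\top\xi(z'))^{p-1}$. We do not know whether an efficient algorithm can attain the rate of Theorem 3.2.

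## APPENDIX I
## PROOF OF THEOREM 3.1

We first show that, on every trajectory, the temporal differences are nearly orthogonal to the monomials. We then convert this property into an error bound, and finally deduce the four statements.

Throughout, the target $r_t+\gamma\max_bq_{t+1}(b)$ lies in $[0,1]$, so $|\Delta_t|\le1$.

### A. Orthogonality along the trajectory

**Proposition 1.1.** *Let $D_T=N\log(1+2^{p-1}T/(N\lambda))$. On every trajectory, for all $T\ge1$ and $u\in\mathbb R^N$,*
$$2\sum_{t<T}(u^\top\Phi_t)\Delta_t\le\sum_{t<T}(u^\top\Phi_t)^2+2\lambda\|u\|^2+2D_T+2 .$$

*Proof:* Put $U_t=s_t^\top\Lambda_t^{-1}s_t$ and $h_t=\Phi_t^\top\Lambda_t^{-1}\Phi_t$. Since $\Lambda_{t+2}=\Lambda_t+\Phi_t\Phi_t^\top$,
$$\Lambda_{t+2}^{-1}\preceq\Lambda_t^{-1},\qquad\Lambda_{t+2}^{-1}\Phi_t=\frac{\Lambda_t^{-1}\Phi_t}{1+h_t},\qquad\frac{\det\Lambda_{t+2}}{\det\Lambda_t}=1+h_t .$$
Expanding with $s_{t+2}=s_t+\Phi_t\Delta_t$ gives
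$$U_{t+2}\le U_t+\frac{2(w_t^\top\Phi_t)\Delta_t}{1+h_t}+\frac{h_t\Delta_t^2}{1+h_t}\le U_t+\frac2{(t+2)^2}+\log(1+h_t).$$
The second inequality uses (5), with $a=a_t$ and $y$ equal to the target.

Now sum over $t<T$. Since $U_0=U_1=0$,
$$U_T+U_{T+1}\le2+\log\det(\Lambda_T/\lambda)+\log\det(\Lambda_{T+1}/\lambda)\le2+2D_T .$$
The last step is the arithmetic-geometric mean inequality for the eigenvalues, together with $\|\Phi_t\|^2\le2^{p-1}$.

Finally, $2u^\top s_j-u^\top\Lambda_ju\le U_j$ for every $j$. Add these inequalities for $j=T$ and $j=T+1$, and note that $I_T$ and $I_{T+1}$ partition $\{0,\dots,T-1\}$. ∎

### B. From orthogonality to accuracy

The next proposition applies to any $\mathcal F_t$-measurable predictions $q_t(a)\in[0,1]$ and any real $p\ge2$ with $p>p_*$. For a measurable function $f$ on $\mathcal X\times\mathcal A$, put
$$e_t=\tfrac12\big(q_t(a_t)-f(z_t)\big),\qquad J_t^f=|e_t|^{p-1}\operatorname{sign}(e_t).$$

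**Proposition 1.2.** *Assume (2), and let $f$ be a fixed function with $\|f-Q^*\|_\infty\le\eta$. Suppose that there are numbers $\Gamma_T\ge0$ such that, on every trajectory and for all $T$,*
$$-\sum_{t<T}J_t^f\Delta_t\le\frac\kappa4\sum_{t<T}(J_t^f)^2+\frac{4\Gamma_T}\kappa .\tag{7}$$
*Then, with probability at least $1-\beta$, for all $T\ge1$,*
$$\mathcal E_T\le\varepsilon^{-1/p}\left[\frac{6\eta}\kappa+9\Big(\frac{\Gamma_T+\log(2/\beta)+1}{\kappa^2T}\Big)^{1/p}\right].$$

*Proof:* Since $\mathcal E_T\le1$, we may assume $\eta\le1$. Write $J_t=J_t^f$ and
$$m_t=\tfrac12\max_a|q_t(a)-f(x_t,a)|,\qquad X=\sum_{t<T}|e_t|^p,\qquad\ell=\log\frac2\beta .$$
Then $|e_t|\le m_t\le1$. As $p\ge2$, it follows that $\sum_{t<T}J_t^2\le X$.

We use Ville's inequality twice: a nonnegative supermartingale started at 1 ever exceeds $e^\ell$ with probability at most $e^{-\ell}=\beta/2$.

*Transition noise.* Let $\zeta_t=r_t+\gamma V^*(x_{t+1})-Q^*(z_t)$. Given $\mathcal F_t$ and $a_t$, the number $J_t$ is determined, and $\zeta_t$ has mean zero and lies in an interval of length 1. By Hoeffding's lemma,
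$$\exp\sum_{t<T}\big(2\kappa J_t\zeta_t-\tfrac12\kappa^2J_t^2\big)$$
is a supermartingale. So, outside an event of probability at most $\beta/2$, for all $T$,
$$\sum_{t<T}J_t\zeta_t\le\frac\kappa4X+\frac\ell{2\kappa}.\tag{8}$$

*Exploration.* The predictions at $x_t$ are made before $a_t$ is drawn. Hence (2) gives $\mathbb E[|e_t|^p\mid\mathcal F_t]\ge\varepsilon m_t^p$. For $v>0$ and $y\in[0,1]$, convexity gives $e^{-vy}\le1-(1-e^{-v})y$. Therefore
$$\exp\sum_{t<T}\big((1-e^{-v})\varepsilon m_t^p-v|e_t|^p\big)$$
is a supermartingale. Take $v=\kappa/2$ and use $(1-e^{-v})^{-1}\le1+1/v$. Outside an event of probability at most $\beta/2$, for all $T$,
$$\varepsilon\sum_{t<T}m_t^p\le\Big(1+\frac\kappa2\Big)X+\frac{3\ell}\kappa .\tag{9}$$
We work on the event where (8) and (9) both hold.

*Contraction.* Write
$$\Delta_t=\zeta_t+\gamma\big(\max_bq_{t+1}(b)-V^*(x_{t+1})\big)-\big(q_t(a_t)-Q^*(z_t)\big).$$
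The first bracket has absolute value at most $2m_{t+1}+\eta$. The second differs from $2e_t$ by at most $\eta$. Hence
$$-J_t\Delta_t\ge2|e_t|^p-2\gamma|e_t|^{p-1}m_{t+1}-2\eta|e_t|^{p-1}-J_t\zeta_t .\tag{10}$$
By Young's inequality,
$$\gamma|e_t|^{p-1}m_{t+1}=\gamma_p|e_t|^{p-1}\big(\varepsilon^{1/p}m_{t+1}\big)\le\gamma_p\Big(\frac{p-1}p|e_t|^p+\frac\varepsilon p\,m_{t+1}^p\Big).$$
Sum this over $t<T$, and use (9), $m_T\le1$ and $p\ge2$. We obtain
$$\gamma\sum_{t<T}|e_t|^{p-1}m_{t+1}\le\Big(1-\frac{3\kappa}4\Big)X+\frac{3\ell}{2\kappa}+\frac12 .$$
Hölder's inequality gives $\sum_{t<T}|e_t|^{p-1}\le T^{1/p}X^{1-1/p}$. Inserting these two bounds and (8) into the sum of (10) yields
$$-\sum_{t<T}J_t\Delta_t\ge\frac{5\kappa}4X-2\eta T^{1/p}X^{1-1/p}-\frac{7\ell}{2\kappa}-1 .$$
Comparing with (7), and writing $K=\Gamma_T+\ell+1$,
$$\kappa X\le2\eta T^{1/p}X^{1-1/p}+\frac{4K}\kappa .$$

*Conclusion.* Put $y=(X/T)^{1/p}$, $c_1=2\eta/\kappa$ and $c_2=(4K/(\kappa^2T))^{1/p}$. The last inequality reads $y^{p-1}(y-c_1)\le c_2^p$, which implies $y\le c_1+c_2$. By (9),
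$$\Big(\frac1T\sum_{t<T}m_t^p\Big)^{1/p}\le\varepsilon^{-1/p}\Big(\frac32y^p+c_2^p\Big)^{1/p}\le\varepsilon^{-1/p}\Big(\frac54c_1+\frac94c_2\Big).$$
Since $\mathrm{err}_t\le2m_t+\eta$, Minkowski's inequality gives
$$\mathcal E_T\le\eta+\varepsilon^{-1/p}\Big(\frac{5\eta}\kappa+\frac92c_2\Big).$$
The claim follows from $4^{1/p}\le2$. ∎

### C. Convergence of the predictions

Take $f=Q_\theta$. Since $p$ is even, (4) gives $J_t^f=2^{1-p}u_\theta^\top\Phi_t$. Apply Proposition 1.1 with $u=-\kappa2^{-p}u_\theta$ and divide by $\kappa$. This gives (7) with
$$\Gamma_T=D_T+\lambda(1+\|\theta\|^2)^{p-1}+1 .$$
Proposition 1.2 now proves Statement 1.

Since $K_T/T\to0$ and $\beta$ is arbitrary, for each $\theta$ we have $\limsup_T\mathcal E_T\le6\varepsilon^{-1/p}\eta(\theta)/\kappa$ with probability 1. Taking a sequence of parameters with $\eta(\theta)\to\eta_*$ proves Statement 2.

### D. Limit of the linear estimate

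Fix $\theta$. Put $G_T=I+\sum_{t<T}\xi(z_t)\xi(z_t)^\top$ and $d_t=q_t(a_t)-Q_\theta(z_t)$. The vector $\theta_T-\theta$ is the least-squares solution $v$ of the equations
$$\xi(z_t)^\top v=d_t\quad(t<T),\qquad v=-\theta .$$
Orthogonal projection does not increase length, and $|d_t|\le\mathrm{err}_t+\eta(\theta)$. Hence
$$(\theta_T-\theta)^\top G_T(\theta_T-\theta)\le\sum_{t<T}d_t^2+\|\theta\|^2\le T\big(\mathcal E_T+\eta(\theta)\big)^2+\|\theta\|^2 .$$
Since $G_T/T\to\Sigma$ and $\Sigma$ is positive definite,
$$\limsup_T\|Q_{\theta_T}-Q^*\|_{L^2(\mu)}\le\limsup_T\mathcal E_T+2\eta(\theta).$$
Statement 2 and the infimum over $\theta$ give the stated bound. If $Q^*=Q_{\theta^*}$, the bound is zero, and nonsingularity of $\Sigma$ gives $\theta_T\to\theta^*$. This proves Statement 3.

### E. Control

Break ties by a fixed rule, and let
$$g_t=V^*(x_t)-Q^*\big(x_t,\arg\max_aq_t(a)\big).$$
Then $0\le g_t\le\min\{1,2\,\mathrm{err}_t\}$. Let $\mathbb E^{(t)}$ denote expectation when the agent is greedy from time $t$ on, and $\mathbb E$ expectation when it follows the learning policy forever. Telescoping the Bellman equation gives
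$$\mathbb E^{(t)}\Big[V^*(x_t)-\sum_{k\ge0}\gamma^kr_{t+k}\Big]=\sum_{k\ge0}\gamma^k\,\mathbb E^{(t)}[g_{t+k}].$$

The predictions are the same functions of the history under both laws. By (2), the likelihood ratio of the history up to $x_{t+k}$ is at most $\varepsilon^{-k}$. Hence $\mathbb E^{(t)}[g_{t+k}^p]\le\varepsilon^{-k}\mathbb E[g_{t+k}^p]$. Averaging over $t<T$ and using Jensen's inequality bounds the left side of Statement 4 by
$$\sum_{k\ge0}\gamma_p^k\Big(\frac1T\sum_{t<T}\mathbb E[g_{t+k}^p]\Big)^{1/p}\le\sum_{k\ge0}\gamma_p^k\Big(2^p\,\mathbb E[\mathcal E_T^p]+\frac kT\Big)^{1/p}.$$

Statement 1 gives $\mathbb E[\mathcal E_T^p]\le\mathcal B_T(\theta,1/T)^p+1/T$. The $k$th root in the sum is therefore at most $2\mathcal B_T(\theta,1/T)+(2+k)T^{-1/p}$. Since $\sum_k\gamma_p^k=1/\kappa$ and $\sum_k(2+k)\gamma_p^k\le3/\kappa^2$, Statement 4 follows. ∎

## APPENDIX II
## PROOF OF THEOREM 3.2

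### A. Upper bound

Here $p_*\ge2$. Define the real number $p>p_*$ by $p_*/p=1-1/\log T$. Then
$$\kappa=1-\gamma^{1/\log T}\ge\frac{1-\gamma}{\log T}.$$

Cover $[-2,2]^M$ in the maximum norm, to accuracy $1/T$, by $(2T)^M$ points. Let $\mathcal C$ consist of the corresponding functions $Q_\theta$, clipped to $[0,1]$. By (1), some $f\in\mathcal C$ has $\|f-Q^*\|_\infty\le1/T$.

Replace the regression by the weights
$$W_t(f)=\exp\Big(-\sum_{k\in I_t}\Big[\frac\kappa4J_k^f\Delta_k+\frac{\kappa^2}{16}(J_k^f)^2\Big]\Big),\qquad f\in\mathcal C,$$
and predict
$$q_t(a)=\arg\min_{q\in\mathbb R}\sum_{f\in\mathcal C}W_t(f)\,|q-f(x_t,a)|^p .$$
The minimizer is unique and lies in $[0,1]$. Its first-order condition at $a=a_t$ is $\sum_fW_t(f)J_t^f=0$.

Since $|\Delta_t|\le1$ and $e^{x-x^2}\le1+x$ for $|x|\le1/2$,
$$\sum_fW_{t+2}(f)\le\sum_fW_t(f)\Big(1-\frac\kappa4J_t^f\Delta_t\Big)=\sum_fW_t(f).$$
Therefore $W_n(f)W_{n+1}(f)\le|\mathcal C|^2$ for every $n$ and $f$. Taking logarithms gives (7) at every time $n$, with $\Gamma_n=2M\log(2T)$.

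Apply Proposition 1.2 with $\eta=\beta=1/T$. Use $\varepsilon^{-1/p}<1/\gamma$ and $R_T\le\mathbb E[\mathcal E_T]$. With $K=(2M+1)\log(2T)+1$, we get
$$R_T\le\frac1T+\frac6{\gamma\kappa T}+\frac9\gamma\Big(\frac K{\kappa^2T}\Big)^{1/p}.$$
Finally, $(K/\kappa^2)^{1/p}\le(K/\kappa^2)^{1/p_*}$ and $T^{-1/p}=(e/T)^{1/p_*}$. Together with the lower bound on $\kappa$, these prove Statement 1.

### B. Lower bound

Put $n=M-2$, and let $L\ge0$ be the least integer with $\varepsilon^{L+1}\le n/(2T)$. Then $\varepsilon^L>n/(2T)$, so
$$\gamma^L>\big(n/(2T)\big)^{1/p_*}.\tag{11}$$

*The instances.* The states are the pairs $(i,k)$ with $1\le i\le n$ and $0\le k\le L$. To *restart* is to move to $(i,0)$ with a fresh uniform index $i$. The process begins with a restart. For $\sigma\in\{0,1\}^n$ and $c=(1-\gamma)^2/2$, there are two actions.

- *Quit* pays $0$ and restarts.
- *Go* pays $(1-\gamma)/2$ and moves from $(i,k)$ to $(i,k+1)$ if $k<L$. At $(i,L)$ it pays $(1-\gamma)/2+c\sigma_i$ and restarts.

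The learning policy chooses *go* with probability $\varepsilon$. The resulting finite chain is irreducible and aperiodic, hence geometrically ergodic.

Let $\bar\sigma$ be the mean of the $\sigma_i$, and put
$$\bar v=\frac{c\bar\sigma}{1-\gamma^{L+1}}\le\frac{1-\gamma}2,\qquad v_i=c\sigma_i+\gamma^{L+1}\bar v .$$
The mean of the $v_i$ is $\bar v$. We claim that
$$Q^*((i,k),\text{go})=\tfrac12+\gamma^{L-k}v_i,\qquad Q^*((i,k),\text{quit})=\tfrac\gamma2+\gamma^{L+1}\bar v .$$
Indeed, the first expression is at least $1/2$ and the second is at most $1/2$. So *go* attains the maximum in every state, and substitution verifies the Bellman equation.

As basis functions take half the indicator of each action and, for each $i$, the function equal to $\gamma^{L-k}/2$ at $((i,k),\text{go})$ and zero elsewhere. These $M$ functions satisfy (1) and do not depend on $\sigma$. They represent $Q^*$ with $\|\theta\|_\infty\le2$.

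*The error.* Draw $\sigma$ uniformly. The law of the states and actions does not depend on $\sigma$, and $\sigma_i$ affects only the reward at $((i,L),\text{go})$. This pair is used at any given time with probability at most $\varepsilon^{L+1}/n$. It is therefore used before time $T$ with probability at most $1/2$.

For $t<T$, let $E_{t,i}$ be the event that $x_t=(i,0)$ and this pair has not been used before time $t$. Then $\mathbb P[E_{t,i}]\ge1/(4n)$. This is clear for $t=0$. For $t\ge1$, it suffices that the pair is unused before time $t-1$, that $a_{t-1}$ is *quit*, and that the restart selects $i$.

On $E_{t,i}$, changing $\sigma_i$ leaves the observations unchanged and changes $Q^*((i,0),\text{go})$ by at least $c\gamma^L$. Averaged over $\sigma_i$, the error of any prediction is thus at least $c\gamma^L/2$. The events $E_{t,1},\dots,E_{t,n}$ are disjoint, so
$$\mathbb E[\mathrm{err}_t]\ge\frac{c\gamma^L}8\qquad\text{for every }t<T .$$
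Hence some $\sigma$ has $R_T\ge c\gamma^L/8$, and (11) proves Statement 2. ∎
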